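# Hessian Analysis for Worst-Case Tensor PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for nonconvex optimization usually rest on a global assumption, such as a benign landscape, random data, or noise that is bounded everywhere. We show that finding a sharp maximum of a cubic form on the sphere needs no such assumption. Let $x$ be a critical point of an arbitrary cubic form $f$ in $n$ variables, with $f(x)>0$. Write $\nabla^2 f(x)=6f(x)(xx^\top+E)$ and put $\chi=\|E\|^2\|E\|_F^2$. We give an algorithm that outputs a list containing an approximation of $x$ in time $\exp(O((1+\chi)\log^3 n))$, and in polynomial time when $\chi\le n^{-\epsilon}$. Nothing is assumed about the rest of the form, not even a bound on its norm. The exponent is optimal for the size of the list, up to logarithmic factors.

For tensor PCA, this gives the $n^{3/4}$ exponent, and the whole subexponential trade-off below it, from a norm bound on a single slice of the noise. The rest of the noise may be unbounded and chosen by an adversary who knows the signal. We also prove a version for tensors of every order.

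## 1 Introduction

Local search solves many nonconvex problems in machine learning, and a large body of theory now explains why. Nearly all of these explanations assume something about the entire objective. In one line of work every local optimum is shown to be global, as in matrix completion [12] and orthogonal tensor decomposition [11]. In another, bad local optima are allowed, and a separate algorithm places the starting point in the right basin. The analysis of that algorithm then relies on a random model for the data or on a norm bound for all of the noise.

Local convergence theory needs only the derivatives of the objective at the optimum. It gives no way of getting close to the optimum, and one would not expect it to. A cubic form has about $n^3/6$ coefficients, and its Hessian at one point fixes only about $n^2/2$ of them. The others can encode an NP-hard problem [14].

This paper shows that, for cubic forms on the sphere, the Hessian at a critical point nevertheless bounds the cost of finding that point from scratch.

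### 1.1 Homotopy and Initialization

Anandkumar, Deng, Ge and Mobahi [2] asked whether initialization schemes can be derived from a common principle, under conditions that are easy to check. They proposed Gaussian smoothing and showed that it initializes the tensor power method for tensor PCA. Related averaging ideas were later applied to gradient descent and Langevin dynamics [4, 7, 8].

The analysis in [2] requires that the noise not be adversarially correlated with the signal at the points the algorithm visits. For the simplified algorithm of [2], this *independence condition* is proved by injecting noise, which uses the Gaussian distribution of the whole tensor. For the full homotopy path it is conjectured.

We replace the condition along a path by a condition at its endpoint. The new condition is a pair of norm bounds on one matrix, so it can be checked at any proposed point. We do not decide the conjecture of [2], and our algorithm does not need it.

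### 1.2 Tensor PCA

In tensor PCA [22] one observes $T=\tau v^{\otimes3}+A$, where $v$ is a unit vector and $A$ has independent standard Gaussian entries. Recovering $v$ is possible when $\tau\ge C\sqrt n$. Polynomial-time algorithms are known from $\tau\approx n^{3/4}$ [2, 16, 17]. In between, sum-of-squares and Kikuchi methods take time $\exp(\tilde O(n^3/\tau^4))$ [3, 13, 19, 25]. Low-degree lower bounds suggest that this is optimal [20]. An analogous trade-off was recently proved for random overcomplete tensor decomposition [18].

Known robust versions still constrain the whole noise tensor. They allow independent symmetric entries with heavy tails and a few corruptions [9], or arbitrary noise whose unfolding has norm below the signal strength [21]. Table 1 compares these guarantees with ours.

| Method | Assumption on the noise | Bound on $\tau$ | Time |
|---|---|---|---|
| **This paper (list)** | $\Vert A(v,:,:)\Vert=O(\sqrt n)$ | $n^{3/4+\epsilon}$ | $n^{O(1/\epsilon)}$ |
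| **This paper (list)** | $\Vert A(v,:,:)\Vert=O(\sqrt n)$ | $\Omega(\sqrt n)$ | $\exp\tilde O(1+n^3/\tau^4)$ |
| Homotopy initialization [2] | i.i.d. Gaussian | $\tilde\Omega(n^{3/4})$ | $\tilde O(n^3)$ |
| Sum-of-squares, Kikuchi [3, 25] | i.i.d. | $\tilde\Omega(\sqrt n)$ | $\exp\tilde O(1+n^3/\tau^4)$ |
| Huber loss [9] | independent, symmetric; $v$ spread out | $\tilde\Omega(n^{3/4})$ | polynomial |
| Robust decomposition [21] | unfolding has norm $O(n)$ | $\Omega(n)$ | polynomial |

*Table 1: Guarantees for third-order tensor PCA, with the noise at the scale of standard Gaussian entries.*

### 1.3 Contributions

Our main result applies to every cubic form.

**Theorem 1.1 (informal).** *Let $f$ be any cubic form. Consider the critical points of $f$ on the sphere that have value in $[\lambda,2\lambda]$ and satisfy $\|E\|^2\|E\|_F^2\le\chi$. All of them can be approximately listed in time $\exp(\tilde O(1+\chi))$. If $\chi\le n^{-\epsilon}$, there are only polynomially many, and they can be computed to any accuracy in polynomial time.*

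The matrix $2E$ is the Jacobian of the tensor power method at the critical point. So the local behavior of the power method bounds the cost of global search. For Gaussian tensor PCA, $\chi\approx n^3/\tau^4$, which is the exponent in the known trade-off. If that trade-off is optimal, then Gaussian noise is the hardest case among all tensors with the same Hessian norms, up to logarithmic factors in the exponent.

**Theorem 1.2 (informal).** *In tensor PCA of any order $k\ge3$, let an adversary who sees the signal and the noise rewrite the tensor arbitrarily on $(v^\perp)^{\otimes k}$. A list containing an approximation of $v$ can still be computed in polynomial time when $\tau\ge n^{k/4+\epsilon}$. The subexponential trade-off also remains valid.*

This adversary controls all but an $O(1/n)$ fraction of the degrees of freedom and has no norm budget. The model is a tensor analogue of the semirandom model of Feige and Kilian [10]. In that model, Buhai, Kothari and Steurer [6] list planted cliques of size $n^{1/2+\epsilon}$ in time $n^{O(1/\epsilon)}$. As there, a list is unavoidable, because the adversary can plant further signals.

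Our algorithm is far slower than that of [2] on Gaussian noise, and its constants are not practical. At $\tau=n^{3/4}\operatorname{polylog}n$ we obtain only quasi-polynomial time.

Several ingredients have precedents. Spectral algorithms built from networks of copies of $T$ go back to [16]. Operators on symmetric tensor powers appear in [13, 25], and our use of them follows Hoeffding's variance bound for U-statistics [15]. The rounding step uses the fact that $O(\log D)$ measurements suffice to predict a $D$-dimensional state, as in Aaronson's learning theorem [1] and the covering nets of Brandão and Harrow [5]. The noise injection step uses the Gaussian shift argument from the standard proof of the dual Sudakov inequality.

## 2 Preliminaries

### 2.1 Tensors and Polynomials

All tensors are real and symmetric; an asymmetric input is symmetrized first. For a third-order tensor $T$, let $T(y)$ be the matrix $T(y,:,:)$, and let $T_c=T(e_c)$. Symmetry gives
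$$T(y)z=T(z)y,\qquad \|T(y)\|_F^2=y^\top\Sigma y,\quad\text{where }\Sigma=\sum_c T_c^2. \tag{1}$$
We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a linear map. For a tensor, $\|\cdot\|_{\rm inj}$ is the maximum of its multilinear form over unit vectors.

Throughout, $n$ is sufficiently large, $\epsilon\in(0,1/4]$ is fixed, and "with high probability" means with probability at least $1-e^{-n}$. Running times count arithmetic operations. We treat Gaussian sampling, eigendecomposition, and projection onto a set defined by a spectral norm constraint as polynomial-time primitives.

### 2.2 The Objective Function and Its Hessian

The objective is $f(y)=T(y,y,y)$ on the unit sphere, and $\nabla^2f(y)=6T(y)$. A unit vector $x$ is critical when $T(x)x=f(x)x$. For a critical point with $f(x)>0$, define
$$E_x=T(x)/f(x)-xx^\top,\qquad \chi(x)=\|E_x\|^2\|E_x\|_F^2 .$$
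Then $E_xx=0$.

### 2.3 Matrix Inequalities

**Fact 1** (Tropp [24]). For symmetric $n\times n$ matrices $B_c$ and independent standard Gaussians $g_c$,
$$\Pr\Big[\big\|\textstyle\sum_c g_cB_c\big\|\ge t\Big]\le 2n\exp\Big(-t^2\big/\big(2\|\textstyle\sum_cB_c^2\|\big)\Big).$$
For independent, centered, symmetric $D\times D$ matrices $X_1,\dots,X_K$ with $\|X_i\|\le2$,
$$\Pr\Big[\big\|\tfrac1K\textstyle\sum_iX_i\big\|\ge\alpha\Big]\le2D\,e^{-K\alpha^2/32}.$$

**Fact 2.** Let $B$ be symmetric with top unit eigenvector $z$, and suppose its other eigenvalues are at most $t$. For a unit vector $x$ and $\kappa>t$,
$$\min_\pm\|x\pm z\|\le\|xx^\top-zz^\top\|_F=\sqrt2\sin\angle(x,z)\le\frac{\sqrt2\,\|Bx-\kappa x\|}{\kappa-t}.$$
The last inequality follows by expanding $x$ in the eigenbasis of $B$.

## 3 Tensor PCA by Lifted Initialization

In tensor PCA the signal is only approximately critical. We therefore use a condition that does not require criticality.

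**Condition 3.1 (Local Condition).** A unit vector $x$ is *$(\lambda,\beta,L)$-sharp* for $T$ if the matrix $E=T(x)/\lambda-xx^\top$ satisfies $\|E\|\le\beta$ and $\|E\|_F\le L$. Here $\lambda,\beta>0$ and $L\ge1$.

For such a point put $Q=I-xx^\top$ and $\rho(x)=\|QEx\|\le\beta$. The quantity $\rho(x)$ vanishes exactly when $x$ is critical. Fix the constants
$$\alpha_0=6000^{-3},\qquad\gamma_0=\alpha_0/8,\qquad\beta_0=\gamma_0/3 .$$

**Theorem 3.1.** *Let $T$ be any symmetric third-order tensor, let $\beta\le\beta_0$, and let $\zeta\in(0,1)$. With high probability, Algorithm 1 outputs a list that contains, for every $(\lambda,\beta,L)$-sharp point $x$, a vector within $3\rho(x)+\zeta$ of $x$. The list has size at most*
$$\exp\big(O((1+\beta^2L^2)\log^3n)\big),$$
*and at most $n^{O(1/\epsilon)}$ if $\beta L\le n^{-\epsilon}$. The running time is at most the same bound times $\log(2/\zeta)$.*

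> **Algorithm 1: Lifted initialization**
>
> **Input:** $T,\lambda,\beta,L,\zeta$.
>
> 1. Replace $T$ by $T/\lambda$. Set $\gamma=n^{-\epsilon/3}$ if $\beta L\le n^{-\epsilon}$, and $\gamma=\gamma_0$ otherwise.
> 2. Set $\theta=12L/\gamma$ and $\delta=\beta\theta$. Define $\ell$ and $N$ by (3) with $q=1$.
> 3. Repeat $n^{CN}$ times, for a large constant $C$:
>    - Draw $\xi$ and form the matrices $S_{ab}$ in (2).
>    - Form the matrices $M_{ab}$ in (4).
>    - Run Algorithm 2 on $(M_{ab})$ with $\alpha=\alpha_0$, and view its output as an $n\times n$ matrix. Let $y$ be a top unit eigenvector of the symmetric part of this matrix.
>    - Run $\lceil\log_2(1/\zeta)\rceil$ steps of the local search in Lemma 4 from $y$ and from $-y$. Add the results to the list.

The starting point is the identity
$$T_c\,x=x_c\,x+Ee_c ,$$
which follows from (1) when $\lambda=1$. It says that $x$ is an approximate common eigenvector of all the slices, and that the eigenvalues are its own coordinates. Only $E$ appears in the error. By contrast, a power step from a Gaussian perturbation $x+tg$ contains the term $t^2T(g,g,:)$, which involves the whole tensor.

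We will see that approximate joint eigenvalues can be listed whenever the error is small in Frobenius norm. At the tensor PCA threshold, however, $\|E\|_F\approx n^{1/4}$, and only the operator norm of $E$ is small. We close this gap by building matrices whose joint eigenvalues are the entries of a high power of the Hessian. All proofs are deferred to Appendix A.

### 3.1 Noise Injection Procedure

We first need matrices that represent the Hessian with a small error in operator norm.

**Definition 1.** A *lift* of width $q$ is a family $(S_{ab})_{a,b\in[n]}$ of symmetric matrices on $(\mathbb R^n)^{\otimes q}$ with $S_{ab}=S_{ba}$. Fix a unit vector $x$. For $J\subseteq[q]$, let $\Pi_J$ apply $Q$ to the factors in $J$ and $xx^\top$ to the others. Define
$$H_{ab}=\langle x^{\otimes q},S_{ab}x^{\otimes q}\rangle,\qquad \mathcal A_Jz=\sum_{a,b}z_b\;e_a\otimes\Pi_JS_{ab}x^{\otimes q}.$$
The lift is *$(\gamma,\delta)$-accurate at $x$* if $\|H-xx^\top\|\le\gamma$ and $\|\mathcal A_J\|\le\delta^{|J|}$ for all nonempty $J$.

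Since $T(x)=\sum_cx_cT_c$, a natural lift replaces the unknown number $x_c$ by the matrix $T_c$. This needs two corrections.

First, $T$ may be very large in some directions. Let $P$ project onto the eigenvectors of $\Sigma$ with eigenvalue at most $\theta^2$. By (1), a sharp point has little mass outside the range of $P$. This is why no global norm bound is needed.

Second, the lift is biased by $T(Ex)$ when $x$ is not critical. We inject Gaussian noise, which cancels the bias with small but sufficient probability. Draw $\xi\sim\mathcal N(0,\sigma^2I)$ with $\sigma=\gamma/(3\theta\sqrt{2\log4n})$, and set
$$S_{ab}=\sum_c(PT_cP)_{ab}\,(T_c-\xi_cI). \tag{2}$$

**Lemma 1 (Noise Injection).** *Let $x$ be $(1,\beta,L)$-sharp, and let $3\beta\le\gamma$, $\theta=12L/\gamma$ and $\delta=\beta\theta$. With probability at least $\frac12(4n)^{-9\delta^2/\gamma^2}$, the lift (2) is $(\gamma,\delta)$-accurate at $x$.*

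### 3.2 Powering the Hessian

Given a lift of width $q$, put
$$\ell=1+\Big\lceil\frac{\log(2\sqrt n)}{\log(1/(2\gamma))}\Big\rceil,\qquad N=\max\big\{q\ell,\ \lceil(2q\ell\delta/\gamma)^2\rceil\big\}. \tag{3}$$
Let $\mathrm{Sym}$ be the orthogonal projection onto the symmetric tensors in $(\mathbb R^n)^{\otimes N}$. Define the symmetric matrices
$$W_{ab}=\sum_{c_1,\dots,c_{\ell-1}}S_{ac_1}\otimes S_{c_1c_2}\otimes\cdots\otimes S_{c_{\ell-1}b},\qquad M_{ab}=\mathrm{Sym}\,(W_{ab}\otimes I^{\otimes(N-q\ell)})\,\mathrm{Sym}. \tag{4}$$

**Lemma 2 (Powering).** *If the lift is $(\gamma,\delta)$-accurate at $x$ and $\gamma\le1/4$, then for some $\nu>0$,*
$$\sum_{a,b}\big\|M_{ab}\,x^{\otimes N}-\nu\,x_ax_b\,x^{\otimes N}\big\|^2\le(8\gamma\nu)^2 .$$

To see why, expand the product in $W_{ab}$. A term with at least one rank-one factor splits at that factor, so operator norms bound its Frobenius norm. The other terms lose a factor $\sqrt n$, but they contain $\ell$ error factors. Symmetrization reduces the size of each fluctuation from $\delta$ to about $\delta/\sqrt N$.

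### 3.3 Rounding

Let $M_1,\dots,M_m$ be any symmetric $D\times D$ matrices. They need not commute, and their norms are unrestricted. Write $M_g=\sum_ig_iM_i$. The matrix $\operatorname{sgn}(M_g)$ is obtained by replacing each eigenvalue by its sign, with $\operatorname{sgn}0=1$.

> **Algorithm 2: Rounding**
>
> **Input:** $M_1,\dots,M_m$ and $\alpha\in(0,1)$.
>
> 1. Set $K=\lceil32\alpha^{-2}\log(8D)\rceil$. Draw independent standard Gaussian vectors $g^1,\dots,g^K\in\mathbb R^m$ and uniform signs $s_1,\dots,s_K$.
> 2. Let $\psi$ be a top unit eigenvector of $\frac1K\sum_ts_t\operatorname{sgn}(M_{g^t})$.
> 3. Output the average of $\sqrt{\pi/2}\,\big(\psi^\top\operatorname{sgn}(M_g)\psi\big)\,g$ over $\lceil4m/\alpha^2\rceil$ fresh standard Gaussian vectors $g$.

**Lemma 3 (Rounding).** *Suppose that a unit vector $\phi$ and a nonzero $b\in\mathbb R^m$ satisfy $\sum_i\|M_i\phi-b_i\phi\|^2\le\alpha^2\|b\|^2$. With probability at least $2^{-K-1}$, the output of Algorithm 2 is within $6\alpha^{1/3}$ of $b/\|b\|$.*

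For constant $\alpha$, the success probability is inverse polynomial in $D$ and does not depend on $m$. The algorithm guesses the signs of $O(\log D)$ random projections of $b$. The vector $\psi$ then predicts the signs of most other projections.

### 3.4 Local Search

The basin of the ordinary power method can be arbitrarily small, since we do not bound $T$. The following projected iteration has a basin of constant radius. Given a unit vector $y_0$, let
$$\mathcal K=\{y:\|T(y)-y_0y_0^\top\|\le0.03\}.$$
If $\mathcal K$ is empty, discard $y_0$. Otherwise let $p_t$ be the projection of $y_t$ onto $\mathcal K$. Let $y_{t+1}$ be the top unit eigenvector of $T(p_t)$, signed so that $\langle y_{t+1},y_0\rangle\ge0$.

**Lemma 4 (Local Search).** *If $x$ is $(1,\beta,L)$-sharp with $\beta\le0.01$ and $\|y_0-x\|\le0.01$, then $\|y_t-x\|\le3\rho(x)+2^{-t}$ for all $t$.*

## 4 Characterizing the Cost of a Critical Point

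### 4.1 Arbitrary Critical Points

For exact critical points, the requirement $\beta\le\beta_0$ can be dropped. Saddle points and degenerate critical points are included.

**Theorem 4.1.** *Fix $\eta\in(0,1)$. There is an algorithm that takes any symmetric third-order tensor and numbers $\lambda,\chi>0$ and $\zeta\in(0,\eta)$. With high probability, its output list approximates every critical point $x$ with $f(x)\in[\lambda,2\lambda]$ and $\chi(x)\le\chi$ to within $\eta$. Those with $\|E_x\|\le\beta_0/4$ are approximated to within $\zeta$.*

*The list has size at most $\exp(O_\eta((1+\chi)\log^3n))$, and at most $n^{O(1/\epsilon)}$ if $\chi\le n^{-\epsilon}$. The running time is at most the same bound times $\log(2/\zeta)$.*

The bound on the list size does not depend on $\zeta$. It therefore also bounds the number of these critical points that have $\|E_x\|\le\beta_0/4$.

The dependence on $\chi$ is optimal up to the logarithmic factors. Take $f(t,y)=t\|y\|^2$ with $y\in\mathbb R^m$ and $m<n$. Its maximizers form the sphere $t=1/\sqrt3$, $\|y\|=\sqrt{2/3}$. At each of them $E_x$ has $m$ nonzero eigenvalues, all equal to $\pm1/2$, so $\chi(x)=m/16$. Approximating all of them to within $0.1$ takes $e^{\Omega(\chi)}$ vectors.

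### 4.2 Tensor PCA with One Controlled Slice

**Corollary 4.2.** *Let $T=\tau v^{\otimes3}+A$, where $v$ is a unit vector and $A$ is any symmetric tensor with $\|A(v)\|\le\sqrt n$. Suppose $\tau\ge\sqrt n/\beta_0$ is given. With high probability, one can compute a list containing a vector within $3\sqrt n/\tau+1/n$ of $v$ in time*
$$\exp\big(O((1+n^3/\tau^4)\log^3n)\big).$$
*If $\tau\ge n^{3/4+\epsilon}$, the time is $n^{O(1/\epsilon)}$.*

*Proof.* Apply Theorem 3.1 with $\lambda=\tau$, $\beta=\sqrt n/\tau$, $L=\max\{1,n/\tau\}$ and $\zeta=1/n$. Then $\beta L=\max\{\sqrt n/\tau,\ n^{3/2}/\tau^2\}$. ∎

A Gaussian tensor has injective norm $O(\sqrt n)$ with high probability [23], so it satisfies the hypothesis after rescaling by a constant. Adding any tensor supported on $(v^\perp)^{\otimes3}$ leaves $A(v)$ unchanged. This proves Theorem 1.2 for $k=3$.

**Remark 1 (Tightness for small $\beta$).** Take Gaussian tensor PCA in dimension $m=\lfloor L^2/\beta^2\rfloor$ with $\tau=C\sqrt m/\beta$. The signal is $(\tau,\beta,L)$-sharp, and $m^3/\tau^4=\Theta(\beta^2L^2)$. A list yields a detection algorithm, by evaluating $f$ on its members. So a polynomial improvement of the exponent in Theorem 3.1 would beat the trade-off that low-degree lower bounds predict for Gaussian noise [20].

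**Remark 2 (Random components).** Let $T=\sum_{i\le r}a_i^{\otimes3}$ for independent uniform unit vectors $a_i$, with $n\le r\le n^2/\operatorname{polylog}n$. By the matrix Bernstein inequality [24], each $a_i$ is sharp with $\beta=\tilde O(\sqrt r/n)$ and $L=\sqrt n\,\beta$. Theorem 3.1 lists approximations of all components in time $\exp(\tilde O(1+r^2/n^3))$. This recovers, in list form, the third-order trade-off of Jha, Mazzali and Xu [18].

## 5 Higher Order Tensors

For a tensor of order $k$, let $T[x^i]$ denote its contraction with $i$ copies of $x$. Up to a constant factor, this is the derivative of order $k-i$ of the objective at $x$.

**Theorem 5.1.** *Fix $k\ge4$ and put $h=\lfloor k/2\rfloor-1$. There is an algorithm that takes any symmetric tensor $T$ of order $k$ and numbers $\lambda>0$ and $\beta\le\beta_0$. With high probability, its output list approximates to within $0.01$ every unit vector $x$ with*
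$$\big\|T[x^h]/\lambda-x^{\otimes(k-h)}\big\|_{\rm inj}\le\beta .$$
*The running time is $\exp(O_k((1+n\beta^{4/(k-2)})\log^3n))$. It is $n^{O_k(1/\epsilon)}$ if $\beta\le n^{-(k-2)/4-\epsilon}$.*

For Gaussian noise, $\beta=O_k(\sqrt n/\tau)$ [23]. Since $h\ge1$, changes on $(v^\perp)^{\otimes k}$ do not affect the hypothesis. The time is then $\exp(\tilde O(1+(n^{k/4}/\tau)^{4/(k-2)}))$, which is the known trade-off. This completes the proof of Theorem 1.2.

The hypothesis involves derivatives up to order $\lceil k/2\rceil+1$. For $k=4$ the Hessian alone cannot suffice. The form $\frac32\|y\|^4-\frac n2\sum_iy_i^4$ has $T[x^2]=xx^\top$ at all $2^n$ points of $\{\pm n^{-1/2}\}^n$.

## A Omitted Proofs

### A.1 Omitted Proofs in Section 3

**Proof of Lemma 1.** The matrices in (2) are symmetric and satisfy $S_{ab}=S_{ba}$. By (1),
$$(T_c-\xi_cI)x=(x+Ex-\xi)_c\,x+QEe_c .$$
Hence
$$H=P\,T(x+Ex-\xi)\,P,\qquad \mathcal A_{\{1\}}z=\sum_c(PT_cPz)\otimes(QEe_c).$$
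Since $T_cPz=T(Pz)e_c$, the second expression, viewed as a matrix, equals $P\,T(Pz)\,EQ$. Its Frobenius norm is at most $\beta\|T(Pz)\|_F\le\beta\theta\|z\|$. So $\|\mathcal A_{\{1\}}\|\le\delta$ for every $\xi$.

Next, $x^\top\Sigma x=\|T(x)\|_F^2\le4L^2$, so $\|x-Px\|\le2L/\theta=\gamma/6$. Therefore
$$\|H-xx^\top\|\le\|Pxx^\top P-xx^\top\|+\|PEP\|+\|PT(Ex-\xi)P\|\le\tfrac{2\gamma}3+\|PT(Ex-\xi)P\|.$$
It suffices to have $\xi\in Ex+\mathcal C$, where $\mathcal C=\{y:\|PT(y)P\|\le\gamma/3\}$.

We have $\sum_c(PT_cP)^2\preceq P\Sigma P\preceq\theta^2I$. Fact 1 and the choice of $\sigma$ then give $\Pr[\xi\in\mathcal C]\ge1/2$. Because $\mathcal C=-\mathcal C$, shifting the Gaussian density gives
$$\Pr[\xi\in Ex+\mathcal C]=e^{-\|Ex\|^2/(2\sigma^2)}\,\mathbb E\Big[\mathbf 1_{\mathcal C}(\xi)\cosh\frac{\langle Ex,\xi\rangle}{\sigma^2}\Big]\ge\tfrac12e^{-\beta^2/(2\sigma^2)}=\tfrac12(4n)^{-9\delta^2/\gamma^2}.$$
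∎

**Proof of Lemma 2.** Let $\mu$ and $z$ be the top eigenvalue and unit eigenvector of $H$, and write $H=\mu zz^\top+R$. Weyl's inequality gives $\mu\ge3/4$ and $\|R\|\le\gamma$. Fact 2 with $\kappa=1$ gives $\|zz^\top-xx^\top\|_F\le2\gamma$.

Set $\nu=\mu^\ell$. The choice of $\ell$ ensures that $\sqrt n\,(2\gamma)^\ell\le\gamma$. Consequently
$$\|H^\ell-\nu xx^\top\|_F\le\sqrt n\,\gamma^\ell+2\gamma\nu\le3\gamma\nu. \tag{5}$$
It remains to compare $M_{ab}x^{\otimes N}$ with $(H^\ell)_{ab}x^{\otimes N}$.

*Two bounds for products.* Call a family of vectors $u=(u_{ab})$ with $u_{ab}=u_{ba}$ a *link*. Let $|u|$ be the operator norm of the map $y\mapsto\sum_{a,b}y_b\,e_a\otimes u_{ab}$. The *chain* of links $u^1,\dots,u^\ell$ is the family
$$w_{ab}=\sum_{c_1,\dots,c_{\ell-1}}u^1_{ac_1}\otimes\cdots\otimes u^\ell_{c_{\ell-1}b},\qquad\text{with }\|w\|_F^2=\sum_{a,b}\|w_{ab}\|^2 .$$
The map $y\mapsto\sum y_b\,e_a\otimes w_{ab}$ is the composition of the maps of the links, each tensored with an identity. Its domain has dimension $n$, so
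$$\|w\|_F\le\sqrt n\,\prod_t|u^t|. \tag{6}$$

Suppose now that some link has the form $u^t_{ab}=\mu z_az_b\,x^{\otimes q}$. Then $w_{ab}=\mu\,w'_a\otimes x^{\otimes q}\otimes w''_b$. The vector $\sum_ae_a\otimes w'_a$ is the image of $z$ under the maps of $u^{t-1},\dots,u^1$, applied in that order. By the symmetry of links, $\sum_be_b\otimes w''_b$ is the image of $z$ under the maps of $u^{t+1},\dots,u^\ell$, up to a reordering of tensor factors. In this case we have the stronger bound
$$\|w\|_F\le\prod_t|u^t|. \tag{7}$$

*Expanding $W$.* For a tuple $\mathbf J=(J_1,\dots,J_\ell)$ of subsets of $[q]$, let $w^{\mathbf J}$ be the chain of the links $(\Pi_{J_t}S_{ab}x^{\otimes q})$. Put $j=\sum_t|J_t|$. Then
$$W_{ab}x^{\otimes q\ell}=\sum_{\mathbf J}w^{\mathbf J}_{ab},$$
and the term with $j=0$ equals $(H^\ell)_{ab}x^{\otimes q\ell}$.

Fix $\mathbf J$, and let $r\ge\ell-j$ be the number of empty sets in it. The corresponding links equal $(H_{ab}x^{\otimes q})$. Substitute $H=\mu zz^\top+R$ in these links from left to right, stopping at the first occurrence of $\mu zz^\top$. This gives $r+1$ chains. For $1\le i\le r$, the $i$th chain has $i-1$ links $R$, then one link $\mu zz^\top$, then $r-i$ links $H$. The last chain has $r$ links $R$. Applying (7) to the first $r$ chains and (6) to the last gives
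$$\|w^{\mathbf J}\|_F\le\delta^j\Big(\sum_{i=1}^r\gamma^{i-1}\mu^{r-i+1}+\sqrt n\,\gamma^r\Big)\le\nu\,(2\delta)^j\big(2+\sqrt n\,(2\gamma)^{\ell-j}\big). \tag{8}$$
The second inequality uses $\gamma/\mu\le2\gamma\le1/2$ and $\mu^r\le2^j\nu$.

*Symmetrizing.* The vector $y=w^{\mathbf J}_{ab}\otimes x^{\otimes(N-q\ell)}$ has $j$ specified factors in $x^\perp$, and its other factors equal $x$. It is orthogonal to its image under any permutation that does not preserve this set of $j$ positions. Hence
$$\|\mathrm{Sym}\,y\|^2=\langle y,\mathrm{Sym}\,y\rangle\le\|y\|^2\Big/\binom Nj .$$
There are $\binom{q\ell}j$ tuples with a given $j$. Moreover,
$$\binom{q\ell}j\binom Nj^{-1/2}\le\Big(\frac{q\ell}{\sqrt N}\Big)^j\le\Big(\frac\gamma{2\delta}\Big)^j .$$
By (8) and the triangle inequality,
$$\Big(\sum_{a,b}\big\|M_{ab}x^{\otimes N}-(H^\ell)_{ab}x^{\otimes N}\big\|^2\Big)^{1/2}\le\nu\sum_{j\ge1}\gamma^j\big(2+\sqrt n\,(2\gamma)^{\ell-j}\big)\le\nu\big(3\gamma+\sqrt n\,(2\gamma)^\ell\big)\le4\gamma\nu .$$
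Adding (5) proves the lemma. ∎

**Proof of Lemma 3.** The algorithm is invariant under positive scaling of the matrices, so assume $\|b\|=1$. Define
$$G=\mathbb E_g\big[\operatorname{sgn}\langle g,b\rangle\,\operatorname{sgn}(M_g)\big].$$

Given $g$, draw an eigenvalue $\omega$ of $M_g$ from the spectral measure of $\phi$. Then
$$\mathbb E(\omega-\langle g,b\rangle)^2=\mathbb E\|M_g\phi-\langle g,b\rangle\phi\|^2\le\alpha^2 .$$
If $\omega$ and $\langle g,b\rangle$ have different signs, then $|\langle g,b\rangle|\le\alpha^{2/3}$ or $|\omega-\langle g,b\rangle|\ge\alpha^{2/3}$. Each of these events has probability at most $\alpha^{2/3}$. Hence $\phi^\top G\phi\ge1-4\alpha^{2/3}$.

With probability $2^{-K}$, independently of the vectors $g^t$, we have $s_t=\operatorname{sgn}\langle g^t,b\rangle$ for all $t$. Condition on this event. By Fact 1, with probability at least $3/4$ the matrix in step 2 is within $\alpha$ of $G$ in operator norm. In that case
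$$\psi^\top G\psi\ge\phi^\top G\phi-2\alpha\ge1-6\alpha^{2/3}.$$

Put $p(g)=\psi^\top\operatorname{sgn}(M_g)\psi\in[-1,1]$. Then
$$\mathbb E\big(p(g)-\operatorname{sgn}\langle g,b\rangle\big)^2\le2-2\psi^\top G\psi\le12\alpha^{2/3}.$$
The coordinates of $g$ are orthonormal in $L^2$, and $\mathbb E[g\operatorname{sgn}\langle g,b\rangle]=\sqrt{2/\pi}\,b$. Bessel's inequality therefore gives
$$\big\|\mathbb E[p(g)g]-\sqrt{2/\pi}\,b\big\|\le\sqrt{12}\,\alpha^{1/3}.$$

The empirical mean of $p(g)g$ in step 3 has mean squared error at most $\alpha^2/4$. So it is within $\alpha$ of $\mathbb E[p(g)g]$ with probability at least $3/4$. The total error is then at most $\sqrt{\pi/2}\,(\sqrt{12}+1)\alpha^{1/3}\le6\alpha^{1/3}$. ∎

**Proof of Lemma 4.** The set $\mathcal K$ is closed and convex. It contains $x$, because $\|T(x)-y_0y_0^\top\|\le\beta+0.02$.

Put $d_t=\|y_t-x\|$ and suppose $d_t\le0.1$. Then $\|p_t-x\|\le d_t$. By (1),
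$$T(p_t)x=T(x)p_t=\kappa x+QEx+E(p_t-x),\qquad\kappa=\langle x,p_t\rangle+x^\top Ex\ge0.89 .$$
Since $p_t\in\mathcal K$, all eigenvalues of $T(p_t)$ except the largest are at most $0.03$. By Fact 2, one of $\pm y_{t+1}$ is at distance at most
$$\frac{\sqrt2}{0.86}\big(\rho(x)+\beta d_t\big)\le2\rho(x)+0.02\,d_t\le0.03$$
from $x$. That vector has positive inner product with $y_0$, so it is $y_{t+1}$. Thus $d_{t+1}\le2\rho(x)+0.02\,d_t\le0.1$, and the lemma follows by induction. ∎

Theorems 3.1 and 5.1 both use the following consequence of Lemmas 2 and 3.

**Claim 1.** *Let $\mathcal X$ be a set of unit vectors, and let $\gamma\le\gamma_0$. Suppose we can sample a lift in time $n^{O(N)}$ that, for each $x\in\mathcal X$, is $(\gamma,\delta)$-accurate at $x$ with probability at least $n^{-O(N)}$. Then in time $n^{O(N)}$ we can compute a list of unit vectors that, with high probability, approximates every $x\in\mathcal X$ to within $0.01$.*

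*Proof.* Fix $x\in\mathcal X$ and suppose the lift is accurate at $x$. Since $8\gamma\le\alpha_0$, Lemma 2 verifies the hypothesis of Lemma 3 with
$$D=n^N,\qquad m=n^2,\qquad\phi=x^{\otimes N},\qquad b=\nu xx^\top,\qquad\alpha=\alpha_0 .$$
With probability $n^{-O(N)}$, Algorithm 2 returns a matrix within $6\alpha_0^{1/3}=0.001$ of $xx^\top$ in Frobenius norm. By Fact 2, the top eigenvector of its symmetric part is within $0.002$ of $x$, up to sign. We keep both signs.

After $n^{O(N)}$ independent trials, the failure probability for this $x$ is at most $e^{-n^2}$. The set $\mathcal X$ contains a $0.005$-net of itself of size $e^{O(n)}$. A union bound over this net completes the proof. ∎

**Proof of Theorem 3.1.** After rescaling, $\lambda=1$. Both choices of $\gamma$ satisfy $3\beta\le\gamma\le\gamma_0$; for $\gamma=n^{-\epsilon/3}$ this uses $\beta\le\beta L\le n^{-\epsilon}$. Since $\delta^2/\gamma^2\le N$, Lemma 1 supplies the hypothesis of Claim 1 for the set of sharp points. Lemma 4 then improves the accuracy from $0.01$ to $3\rho(x)+\zeta$.

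It remains to bound $N$. If $\gamma=\gamma_0$, then $\ell=O(\log n)$ and $\delta=O(\beta L)$, so $N=O((1+\beta^2L^2)\log^2n)$. If $\beta L\le n^{-\epsilon}$ and $\gamma=n^{-\epsilon/3}$, then $\ell=O(1/\epsilon)$ and $\delta/\gamma\le12n^{-\epsilon/3}$. So $N=\ell$ for large $n$. ∎

### A.2 Omitted Proof in Section 4

**Proof of Theorem 4.1.** We produce one list for each of two cases and take their union. Repeating each subroutine twice makes a union bound over polynomially many calls harmless.

*Case 1: $\|E_x\|\le\beta_0/4$.* Run Algorithm 1 for all parameters of the form
$$\lambda'=\lambda(1+1/n)^i\le3\lambda,\qquad\beta=2^{-j}\in[1/n,\beta_0],\qquad L=2^l\ge1,$$
with $i,j,l$ nonnegative integers, subject to
$$\beta L\le16\max\{\chi^{1/2},\chi^{1/4},n^{-1/2}\}. \tag{9}$$
We check that $x$ is sharp for one of these choices.

Choose $\lambda'$ so that $s=f(x)/\lambda'\in[1-1/n,1]$. Choose $\beta$ between $2$ and $4$ times $\max\{\|E_x\|,1/n\}$, and $L$ between $2$ and $4$ times $\max\{\|E_x\|_F,1\}$. Then
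$$T(x)/\lambda'-xx^\top=sE_x-(1-s)xx^\top ,$$
so $x$ is $(\lambda',\beta,L)$-sharp with $\rho(x)=0$. Inequality (9) holds because $\|E_x\|\|E_x\|_F\le\chi^{1/2}$, $\|E_x\|\le\chi^{1/4}$ and $\|E_x\|_F\le\sqrt n$.

Theorem 3.1 now gives accuracy $\zeta$. By (9), $\beta^2L^2=O(1+\chi)$. If $\chi\le n^{-\epsilon}$, then (9) gives $\beta L\le n^{-\epsilon/5}$. This yields both stated bounds.

*Case 2: $\|E_x\|>\beta_0/4$.* This forces $\chi>(\beta_0/4)^4$, so we omit this case when $\chi\le n^{-\epsilon}$. Here $\|E_x\|_F^2\le16\chi/\beta_0^2$. Put $\alpha=(\eta/12)^3$ and $N=\lceil16\chi/(\beta_0\alpha)^2\rceil$, and define
$$M_c=\frac1N\sum_{i=1}^NI^{\otimes(i-1)}\otimes T_c\otimes I^{\otimes(N-i)} .$$
We have $T_cx=f(x)(x_cx+E_xe_c)$ with $E_xe_c\perp x$. The errors from the $N$ summands are therefore orthogonal, and
$$\sum_c\big\|M_cx^{\otimes N}-f(x)x_c\,x^{\otimes N}\big\|^2=f(x)^2\|E_x\|_F^2/N\le\alpha^2f(x)^2 .$$
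By Lemma 3, Algorithm 2 returns a vector within $\eta/2$ of $x$ with probability $n^{-O_\eta(N)}$. Repetition and a union bound over an $\eta/2$-net, as in Claim 1, finish this case in time $n^{O_\eta(1+\chi)}$. ∎

### A.3 Omitted Proof in Section 5

**Proof of Theorem 5.1.** Rescale so that $\lambda=1$, and put $u=\beta^{2/(k-2)}\le1$. By increasing $\beta$ if necessary, we may assume $u\ge1/n$. We construct a lift that is $(3\beta,2\sqrt n\,u)$-accurate at every $x$ satisfying the hypothesis.

We use two observations.

- For $h\le i<k$, we have $T[x^i]=x^{\otimes(k-i)}+E_i$ with $\|E_i\|_{\rm inj}\le\beta$. Applying $Q$ to any factor removes the rank-one term.
- A tensor $G$ of order $j\ge2$, not necessarily symmetric, defines a map from one factor to the other $j-1$ factors. The operator norm of this map is at most $n^{(j-2)/2}\|G\|_{\rm inj}$. To see this, fix $j-2$ output indices, bound the resulting matrix by $\|G\|_{\rm inj}$, and sum the squares.

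*Even order, $k=2q+2$.* Let $S_{ab}$ be $T(e_a,e_b,\cdot)$, viewed as an $n^q\times n^q$ matrix. Then $H=T[x^{2q}]$, so $\|H-xx^\top\|\le\beta$. For $|J|=i\ge1$, the map $\mathcal A_J$ is given by the tensor $E_{2q-i}$, of order $i+2$, with $Q$ applied to $i$ factors. Since $\beta=u^q\le u^i$,
$$\|\mathcal A_J\|\le\beta n^{i/2}\le(\sqrt n\,u)^i .$$

*Odd order, $k=2p+1$ with $p\ge2$.* Take $q=2p-1$ and
$$S_{ab}=\sum_cT(e_a,e_b,e_c,\cdot)\otimes T(e_c,\cdot).$$
The two factors are viewed as matrices on $(\mathbb R^n)^{\otimes(p-1)}$ and $(\mathbb R^n)^{\otimes p}$. When $S_{ab}$ is applied to $x^{\otimes q}$, each copy of $T$ is contracted with at least $p-1=h$ copies of $x$. Here $\beta^2=u^q$.

Let $w=T[x^{k-1}]$, so that $\|w-x\|\le\beta$. The matrix $H$ is the contraction of $T[x^{k-3}]$ with $w$. Hence
$$\|H-xx^\top\|\le|\langle x,w\rangle-1|+\beta\|w\|\le3\beta .$$

Let $J$ have $i_1$ elements among the first $p-1$ factors and $i_2$ among the last $p$. Put $i=i_1+i_2\ge1$.

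If $i_2=0$, the index $c$ is contracted with $w$. What remains is a tensor of order $i+2$ with injective norm at most $2\beta$. Since $i\le p-1$, we have $\beta\le u^i$, and so $\|\mathcal A_J\|\le2(\sqrt n\,u)^i$.

If $i_2\ge1$, then $\mathcal A_J$ is a composition of two maps. The first comes from the first copy of $T$, and sends the index $b$ to the indices $a$, $c$ and $i_1$ others. Its norm is at most $\beta n^{(i_1+1)/2}+\mathbf 1[i_1=0]$. The second sends the index $c$ to $i_2$ indices, and has norm at most $\beta n^{(i_2-1)/2}$. Thus
$$\|\mathcal A_J\|\le\beta^2n^{i/2}+\mathbf 1[i_1=0]\,\beta n^{(i-1)/2}.$$
The first term is at most $(\sqrt n\,u)^i$, since $i\le q$. When $i_1=0$ we have $i\le p$, so $\beta\le u^{i-1/2}$. The second term is then at most $(\sqrt n\,u)^i(nu)^{-1/2}\le(\sqrt n\,u)^i$. In every case $\|\mathcal A_J\|\le(2\sqrt n\,u)^i$.

*Choice of parameters.* Apply Claim 1 with $\delta=2\sqrt n\,u$ and $\gamma=\gamma_0\ge3\beta$. This gives $N=O_k((1+nu^2)\log^2n)$, which is the first bound.

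For the second bound we may take $\beta=n^{-(k-2)/4-\epsilon}$, so that $\delta=2n^{-2\epsilon/(k-2)}$. Choose $\gamma=n^{-\epsilon/(k-2)}$. For large $n$ we have $3\beta\le\gamma\le\gamma_0$ and $N=q\ell=O_k(1/\epsilon)$. ∎
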